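# Normalized Update Reaggregation with Momentum: Linear Speedup from Non-Collinear Noise, Hysteresis Without It

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), client updates are often nearly orthogonal, so their average is short. FedMRUR rescales the average to the mean of the client norms and broadcasts the result as the next round's momentum. We ask when this feedback loop moves the model downhill, and find that the answer depends on the geometry of the noise. Suppose that the client noise has variance at most $\sigma^2$ and is not concentrated near a line. With $S$ sampled clients and gradient weight $\alpha$, we prove an error floor of $O(\sqrt\alpha\,\sigma/S)$ in gradient norm on smooth non-convex objectives. The dependence on $S$ is tight, and tuning $\alpha$ gives the linear-speedup rate $O((\sigma^2/ST)^{1/4})$ after $T$ rounds. Without such noise, the loop can sustain ascent. With collinear noise it can climb a slope of order $\sqrt\alpha\,\sigma$ forever, however large $S$ is. With full participation it oscillates on every heterogeneous mean-estimation problem, and we determine the amplitude exactly.

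## 1 Introduction

An FL server trains a shared model by combining updates that clients compute on their own data. Charles et al. [2] observed that these updates are almost orthogonal, so their average shrinks as the cohort grows. FedMRUR, proposed by An, Shen, Hu and Luo [1], keeps the direction of the average and gives it the mean length of the updates.

FedMRUR also sends the enlarged vector back to the clients as momentum. The next updates contain it, and the server enlarges them again. Ordinary momentum decays when the gradient stops supporting it. Here, disagreement among clients replenishes it whichever way it points. This raises a question that the analysis in [1] does not address: *what makes the momentum turn around?*

We show that sideways noise does. When the aggregate fluctuates in at least two directions, the momentum can rotate away from an uphill direction without passing through zero. On a line it has to cross zero, and reaggregation pushes it back. Our main contributions are as follows.

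- We prove a dimension-free non-convex guarantee for FedMRUR, including its local steps, regularizer and sharpness-aware perturbation. It assumes smoothness, bounded variance and non-collinear noise, and yields a linear speedup (Theorem 1).
- We find the exact limit set on mean estimation with full participation. It is the same nontrivial segment for every vanishing, non-summable step-size schedule (Theorem 2).
- We prove that the floor $1/S$ cannot be improved, and that with collinear noise the floor need not decrease with $S$ (Theorem 3). In particular, the fixed-momentum rate stated in [1] does not hold under the assumptions made there.

## 2 Related Work

**Aggregation scheme.** The mean-of-norms rule appears earlier in FedNNNN by Nagura et al. [3]. They add server momentum after rescaling, so the buffer does not pass through the rule. Douillard et al. [4] average norms and directions separately in language-model training. Both works evaluate these rules empirically. Jhunjhunwala et al. [5] use client disagreement to enlarge the server step size. To our knowledge, the only non-convex guarantee stated for the feedback loop studied here is Theorem 1 of [1].

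**Momentum and normalization.** Xu et al. [6] introduced the client-level momentum that FedMRUR inherits through MoFedSAM [7]. Cheng et al. [8] proved an optimal rate for it under plain averaging and full participation. Cutkosky and Mehta [9] showed that skewed noise biases normalized SGD and that momentum removes the bias. Our examples also use skewed noise. Pemantle [10] showed that noise in an unstable direction prevents stochastic approximation from converging to an unstable equilibrium. We use a quantitative form of this idea for the direction of the momentum.

In [6–9], the buffer is a linear average of past gradients and serves as a gradient estimate. The FedMRUR buffer can be far longer than the gradient, so we control its alignment instead. Theorem 1 matches the usual leading rate of plain averaging, and does so with a server step size that is $S$ times smaller.

## 3 Methodology

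### 3.1 Problem setup

We minimize $F=\frac1N\sum_{j=1}^N f_j$ on $\mathbb R^d$, where $\Delta=F(x_0)-\inf F<\infty$. Each round draws $S$ clients uniformly and afresh. We allow two sampling schemes, each with a variance factor $\nu\le1$:

- sampling with replacement, or without replacement with $S\le N/2$, where $\nu=1/S$;
- sampling without replacement with $N/2<S<N$ and exact local gradients, where $\nu=(N-S)/S^2$.

**Notations.** The Euclidean norm is $|\cdot|$. For a unit vector $e$, $\Pi_e$ projects onto $e^\perp$. The symbol $\operatorname{avg}$ averages over the participants $i=1,\dots,S$, listed in random order. The expectation $\mathbb E_t$ is conditional on the history before round $t$, and $\beta=1-\alpha$.

### 3.2 FedMRUR Algorithm

Start with $m_0=0$. In round $t$, participant $i$ forms $F_i=f_i+R_i(\cdot,x_t)$, where $R_i$ is the weighted regularizer. From $w_i^0=x_t$ it computes

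$$w_i^{k+1}=w_i^k-\eta_l(\alpha\tilde g_i^k+\beta m_t)\quad(0\le k<K),\qquad u_i=\frac{x_t-w_i^K}{K\eta_l}.$$

Here $\tilde g_i^k$ is a stochastic gradient of $F_i$ at a perturbed point $\tilde w_i^k$ with $|\tilde w_i^k-w_i^k|\le\rho$. The server then sets

$$v_t=\operatorname{avg}u_i,\qquad m_{t+1}=\big(\operatorname{avg}|u_i|\big)\frac{v_t}{|v_t|},\qquad x_{t+1}=x_t-\eta\, m_{t+1}.\tag{1}$$

If $v_t=0$, it reuses the previous direction, chosen arbitrarily at the start. The sign and scale of $u_i$ are those used in the appendix of [1].

## 4 Convergence Analysis

**Assumption 1.** Every $f_i$ and $F_i$ is $L$-smooth, and $\nabla F_i(x_t)=\nabla f_i(x_t)$.

**Assumption 2.** Given the past and its query point, each $\tilde g_i^k$ is unbiased with variance at most $\sigma_l^2$. Participants use independent randomness. For all $x$, $\frac1N\sum_j|\nabla f_j(x)-\nabla F(x)|^2\le\sigma_g^2$.

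The gradient identity in Assumption 1 holds for the regularizer of [1], which is minimal when the two models coincide. Define the noise of a participant by

$$\xi_i=\nabla f_i(x_t)-\nabla F(x_t)+\frac1K\sum_{k<K}\big(\tilde g_i^k-\nabla F_i(\tilde w_i^k)\big).$$

Then $\mathbb E_t\xi_i=0$ and $\mathbb E_t|\xi_i|^2\le\sigma^2:=\sigma_g^2+\sigma_l^2/K$. We take $\sigma>0$.

**Assumption 3 (non-collinearity).** There is $\kappa\in(0,1]$ such that $\mathbb E_t|\Pi_e\xi_i|\ge\kappa\sigma$ for every round and every unit vector $e$.

Noise of size comparable to $\sigma$ in two directions is enough. No symmetry, higher moment or gradient bound is required.

**Proof sketch.** We show that the component of $m_t$ along the gradient is typically at least of order $\sqrt\alpha\,\sigma$, unless the gradient is below the floor. Long, misaligned momentum is controlled by a distance between the lifted vectors $(m,|m|)$ and $(\nabla F,|\nabla F|)$. Short, misaligned momentum is controlled by an alignment score. The gradient raises this score away from the uphill ray, and sideways noise raises it near that ray. Appendix A gives the details.

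**Theorem 1.** *Let Assumptions 1–3 hold and $0<\alpha\le1/2$. There are $c,C>0$, depending only on $\kappa$, such that if*

$$\alpha\nu\le c,\qquad L\max\{\eta,K\eta_l\}\le c\alpha\nu^2,\qquad L\rho\le c\nu\sqrt\alpha\,\sigma,\qquad T\ge\frac1{\alpha\nu},\tag{2}$$

*then*

$$\frac1T\sum_{t<T}\mathbb E|\nabla F(x_t)|\le C\left(\frac{\Delta}{\eta\sqrt\alpha\,\sigma T}+\nu\sqrt\alpha\,\sigma\right).\tag{3}$$

*In particular, take $\alpha=\sqrt{L\Delta/(\nu^3\sigma^2T)}$ and $\eta=c\alpha\nu^2/L$, with $\eta_l,\rho$ as in (2). For some $C'=C'(\kappa)$ and all $T\ge\max\{C'L\Delta/(\nu^3\sigma^2),\ \nu\sigma^2/(L\Delta)\}$,*

$$\frac1T\sum_{t<T}\mathbb E|\nabla F(x_t)|\le C'\left(\frac{L\Delta\,\nu\,(\sigma_g^2+\sigma_l^2/K)}{T}\right)^{1/4}.\tag{4}$$

**Remark 1.** For $\nu=1/S$, accuracy $\varepsilon\to0$ takes $O(L\Delta\sigma^2/(S\varepsilon^4))$ rounds. This is optimal when $\sigma_g=0$. Indeed, Arjevani et al. [11] prove that any algorithm needs $\Omega(L\Delta\sigma_l^2\varepsilon^{-4})$ bounded-variance gradient queries in the worst case. Appending two coordinates of Gaussian noise to their instance enforces Assumption 3 with an absolute $\kappa$.

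**Remark 2.** The tuned server step is of order $\sqrt{\Delta/(SL\sigma^2T)}$, whereas minibatch SGD uses $\sqrt{S\Delta/(L\sigma^2T)}$. Rescaling an average of $S$ orthogonal updates of equal length gains only $\sqrt S$. The feedback loop makes up the whole factor $S$.

## 5 Hard Instances

### 5.1 Full participation

**Theorem 2.** *Let $f_j(x)=\frac12|x-\theta_j|^2$, where the $\theta_j$ have mean $\bar\theta$ and $\sigma_1=\frac1N\sum_j|\theta_j-\bar\theta|>0$. Run (1) with all clients, exact gradients, $K=1$, $\rho=0$ and $\alpha\in(0,1)$. Use positive server steps with $\eta_t\to0$ and $\sum\eta_t=\infty$. For every $x_0\ne\bar\theta$, the set of limit points of $(x_t)$ is*

$$\left\{\bar\theta+s\,\frac{x_0-\bar\theta}{|x_0-\bar\theta|}:\ |s|\le(1-\alpha)\sigma_1\right\}.$$

**Remark 3.** This is hysteresis: after passing the minimizer, the model climbs until the gradient norm is about $(1-\alpha)\sigma_1$. If the $\theta_j$ do not lie on a line, omitting one random client per round brings Theorem 1 into force, with floor $C\sqrt\alpha\,\sigma/(N-1)^2$.

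### 5.2 Partial participation

Let $\operatorname{hub}(s)$ equal $s^2/2$ for $|s|\le1$ and $|s|-1/2$ otherwise. Consider the convex losses

$$f_j(x)=\lambda\operatorname{hub}(x^{(1)})+\langle\theta_j,x\rangle,\qquad\sum_j\theta_j=0,\qquad\sigma^2=\frac1N\sum_j|\theta_j|^2.$$

Use exact gradients, no regularizer, sampling with replacement, and first coordinate $x_0^{(1)}=3$. We say that FedMRUR *climbs the slope $\lambda$* if the following holds for every $K$ and all sufficiently small $\eta,K\eta_l,\rho$. With probability at least $1/2$, $|\nabla F(x_t)|=\lambda$ for all $t$ and $F(x_t)\to\infty$.

**Theorem 3.**

*(a) For every $\alpha\in(0,1/2]$, there are $\theta_j\in\mathbb R^2$ satisfying Assumption 3, and $c_\alpha>0$, such that FedMRUR climbs the slope $c_\alpha\sigma/S$ for all sufficiently large $S$.*

*(b) For every $\alpha\in(0,1/10]$, there are $\theta_j\in\mathbb R$ and $\lambda\ge\sqrt\alpha\,\sigma/42$ such that FedMRUR climbs the slope $\lambda$ for all sufficiently large $S$.*

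**Remark 4.** Part (a) shows that the floor in (3) has the right order in $S$. Part (b) shows that Assumption 3 cannot be dropped, and it covers the value $\alpha=0.1$ used in [1]. Both contradict the vanishing rate at fixed $\alpha$ in Theorem 1 of [1]. That proof replaces the broadcast momentum by the gradient, while here the momentum opposes the gradient on average.

## 6 Conclusion

Feeding a reaggregated update back as momentum keeps the steps long regardless of their direction. Non-collinear noise lets the direction correct itself, which gives a tight $1/S$ floor and a linear speedup after tuning. Without it, the same feedback can keep the model moving uphill.

**Limitations.** The constants are large and unoptimized. Assumption 3 bounds the noise from below, so it excludes interpolation. Theorem 1 controls the mean gradient norm rather than its square. We prove tightness of its floor in $S$ but not in $\alpha$, and we report no experiments.

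## Appendix A. Proof for Convergence Analysis

Constants $C$ depend only on $\kappa$. They do not depend on $c\le1$, which is fixed last. Within a round we drop the index $t$ and mark the next round by a prime.

Write $g=\nabla F(x)$, $G=|g|$, $r=|m|$ and $e=g/G$, with $e$ any unit vector if $G=0$. With $\bar m=\beta m+\alpha g$,

$$u_i=\bar m+\alpha(\xi_i+\epsilon_i),\qquad\epsilon_i=\frac1K\sum_k\nabla F_i(\tilde w_i^k)-\nabla f_i(x).$$

Put $b^2=\mathbb E_t|\epsilon_1|^2$ and $\bar\xi=\operatorname{avg}\xi_i$, and define

$$\mu=\sqrt\alpha\,\sigma,\qquad a=\frac{\kappa^2\mu}{128},\qquad M=\frac{2560\mu^2}{a^2},\qquad H=Ma,$$

$$\Gamma=\sum_{t<T}\mathbb EG_t,\qquad Q=\frac\Delta\eta+T\mu^2,\qquad\mathcal E=\frac\Delta\eta+\nu Q+c\mu\Gamma.$$

Note that $M$ depends only on $\kappa$. All second moments below are finite by induction. We will use the following elementary inequality, valid for unit vectors $f$:

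$$|u|-\langle f,u\rangle\ge\frac{|\Pi_fu|^2}{2|u|}.\tag{5}$$

**Lemma 4 (sampling).** *For every measurable vector-valued $\varphi$ and every unit vector $f$,*

$$\mathbb E_t|\operatorname{avg}\varphi(\xi_i)-\mathbb E_t\varphi(\xi_1)|^2\le\nu\,\mathbb E_t|\varphi(\xi_1)|^2,\qquad\mathbb E_t|\Pi_f\bar\xi|\ge\frac{\kappa\sigma\sqrt\nu}6.$$

*Proof.* Consider the first sampling scheme. Distinct draws are nonpositively correlated, which gives the first bound.

For the second, draw another cohort, disjoint from the first if sampling is without replacement. Let $X_i,X_i'$ be the projected noises of the two cohorts. Swapping $X_i$ and $X_i'$ preserves the joint law. With independent random signs, Khintchine's inequality in Hilbert space and Cauchy–Schwarz give

$$2\,\mathbb E_t\Big|\sum_iX_i\Big|\ge\mathbb E_t\Big|\sum_i\pm(X_i-X_i')\Big|\ge\sqrt{S/3}\ \mathbb E_t|X_1-X_1'|.$$

With replacement, $\mathbb E_t|X_1-X_1'|\ge\mathbb E_t|X_1|$ by Jensen. Without replacement, let $Y$ be the mean of $X_1$ given its client. Then

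$$\mathbb E_t|X_1-X_1'|\ge\mathbb E_t\Big|X_1+\frac Y{N-1}\Big|\ge\frac N{N-1}\mathbb E_t|Y|,$$

so $\mathbb E_t|X_1|\le(1+1/N)\mathbb E_t|X_1-X_1'|$. The bound follows because $3\sqrt3<6$.

For the second scheme, apply both bounds to the $N-S$ absent clients. Their centered sum is the negative of the participants' centered sum. ∎

**Lemma 5 (client drift).** $b\le6c\nu\big(\alpha\nu(r+\alpha G)+\mu\big)$.

*Proof.* Let $D=\max_k(\mathbb E_t|w_1^k-x|^2)^{1/2}$. Smoothness gives $b\le L(D+\rho)$. Minkowski's inequality and orthogonality of the minibatch errors give

$$D\le K\eta_l\big(r+\alpha G+2\alpha\sigma+\alpha L(D+\rho)\big).$$

Since $K\eta_l\alpha L\le1/2$, we get $D+\rho\le2K\eta_l(r+\alpha G+2\alpha\sigma)+2\rho$. Now use (2). ∎

**Lemma 6 (energy).** *For small $c$,*

$$\sum_{t\le T}\mathbb Er_t^2+\alpha\sum_{t<T}\mathbb EG_t^2\le CQ,\qquad\mathbb E[G_Tr_T]\le C\alpha\nu Q,$$

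$$\sum_{t<T}\mathbb E\langle g_t,m_t\rangle\le C\mathcal E,\qquad\sum_{t<T}\mathbb E[G_tb_t]\le C\nu\mathcal E.$$

*Proof.* We have

$$\mathbb E_tr'^2\le|\bar m|^2+2\alpha|\bar m|b+\alpha^2(\sigma+b)^2,\qquad|\bar m|^2=\beta^2r^2+2\alpha\langle g,\bar m\rangle-\alpha^2G^2.$$

Also $|m'-v|\le\operatorname{avg}|u_i-v|$, so $\mathbb E_t|m'-\bar m|\le3\alpha(\sigma+b)$. Young's inequality now yields

$$\frac{\mathbb E_tr'^2-r^2}\alpha\le-\frac34(r^2+\alpha G^2)+2\mathbb E_t\langle g,m'\rangle+C(\mu^2+b^2).$$

By Lemma 5, for small $c$ we may delete $b^2$ if we replace $3/4$ by $1/2$. Smoothness gives $\langle g,m'\rangle\le(F(x)-F(x'))/\eta+L\eta r'^2/2$. Summing and absorbing the terms $L\eta r'^2$ gives

$$\frac{\mathbb Er_T^2}\alpha+\sum_{t<T}\mathbb E(r_t^2+\alpha G_t^2)+\frac{\mathbb EF(x_T)-\inf F}\eta\le CQ.$$

This proves the first claim. Since $G_T^2\le2L(F(x_T)-\inf F)$, we also have $\mathbb EG_T^2\le C\alpha\nu^2Q$, and Cauchy–Schwarz gives the second.

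The third follows by summing $\langle g_t,m_t\rangle\le(F(x_{t-1})-F(x_t))/\eta+L\eta r_t^2/2$ over $t\ge1$. The fourth follows from Lemma 5 and $\alpha Gr\le r^2+\alpha G^2$. ∎

We distinguish two kinds of misaligned rounds. A round is *long* if $r>H$ and $\langle m,e\rangle\le r/2$. It is *short* if $r\le H$ and $\langle m,e\rangle\le a/4$.

**Lemma 7 (long rounds).** $\sum_{t<T}\mathbb E[G_tr_t\mathbf 1_{\rm long}]\le a\Gamma/32+C\mathcal E$.

*Proof.* Write $\hat z=(z,|z|)$ and define $A>0$ by

$$A(z,g)^2=|\hat z-\hat g|^2+H^2=2|z|^2-2\big(G|z|+\langle g,z\rangle\big)+2G^2+H^2.$$

*Reaggregation and noise.* The vector $m'$ has the direction of $v$, and $|v|^2\le r'^2\le\operatorname{avg}|u_i|^2$. Hence

$$A(m',g)\le\tilde A:=\big(A(v,g)^2+2\operatorname{avg}|u_i-v|^2\big)^{1/2}.$$

The function $\tilde A$ is $\sqrt2$-Lipschitz in $(u_i)$ for the root-mean-square norm. If all $\epsilon_i$ are set to zero, then $\mathbb E_t|v|\ge|\bar m|$ gives $\mathbb E_t\tilde A^2\le A(\bar m,g)^2+2\alpha\mu^2$. Therefore

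$$\mathbb E_tA(m',g)\le A(\bar m,g)+\alpha\mu^2/H+\sqrt2\,\alpha b.\tag{6}$$

*The deterministic step.* Let $z_\tau=m+\tau(g-m)$ for $0\le\tau\le\alpha$. Put $n=|z_\tau|$, and let $s$ be the cosine of the angle between $z_\tau$ and $e$. Where $n>0$, differentiation gives

$$-(1-\tau)A\,\frac{dA}{d\tau}=(1+s)(n-G)^2+(1-s)n(n+G)\ge\frac{2n|z_\tau-g|^2}{n+G}.$$

So $A(\bar m,g)\le A(m,g)$ in every round.

In a long round, $|m-g|\ge(r+G)/2$, so $|z_\tau-g|\ge(r+G)/4\ge H/4$. Thus $n+G\le8|z_\tau-g|$ and $A\le5|z_\tau-g|$, which gives $-dA/d\tau\ge n/20$. The identity $\int_0^\alpha(4-6\tau/\alpha)z_\tau\,d\tau=\alpha m$ shows that $\int_0^\alpha n\,d\tau\ge\alpha r/4$. Hence

$$A(\bar m,g)\le A(m,g)-\frac{\alpha r}{80}\mathbf 1_{\rm long}.\tag{7}$$

*Summation.* Let $\Phi(m,g)=G\,(A(m,g)-A(0,g))$, so that $|\Phi|\le\sqrt2\,Gr$. The gradient of $X\mapsto|X-(\hat m,0)|-|X|$ has norm at most $2\sqrt2\,r/|X|$. Taking $X=(\hat g,H)$ shows that $\Phi$ is $5r$-Lipschitz in $g$. Since $|g'-g|\le L\eta r'$, (6) and (7) imply

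$$\mathbb E_t\Phi(m',g')-\Phi(m,g)\le-\frac\alpha{80}Gr\mathbf 1_{\rm long}+\frac{\alpha\mu^2}HG+\sqrt2\,\alpha Gb+5L\eta\,\mathbb E_tr'^2.$$

Sum over $t$ and multiply by $80/\alpha$. We have $\Phi(m_0,g_0)=0$ and $80\mu^2/H=a/32$. Lemma 6 bounds the terminal value and the last two terms. ∎

The next lemma shows that, near the origin, reaggregation cancels the decay of the momentum up to a fraction $O(\nu)$.

**Lemma 8.** *Let $Y=(\min\{|v|/\beta,2a\}-r')_+$. If all $\epsilon_i$ are set to zero, then $\mathbb E_tY\le C\alpha\nu a$.*

*Proof.* Since $r'\ge|v|$, we have $Y\le2\alpha a$, and $Y=0$ if $|v|\ge2a$.

Write $\bar m=nf$ with $n\ge0$ and $|f|=1$, and set $\varphi(\xi)=|\Pi_f\xi|^2/(\sigma+|\xi|)\le|\xi|$. Cauchy–Schwarz and Assumption 3 give $\mathbb E_t\varphi(\xi_1)\ge\kappa^2\sigma/2$. By Lemma 4 and Chebyshev's inequality, with probability at least $1-C\nu$,

$$\operatorname{avg}\varphi(\xi_i)\ge\kappa^2\sigma/4\qquad\text{and}\qquad|\bar\xi|\le\kappa^2\sigma/64.$$

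On this event, (5) gives

$$r'-\langle f,v\rangle\ge\operatorname{avg}\frac{\alpha^2|\Pi_f\xi_i|^2}{2(n+\alpha|\xi_i|)}\ge\frac{\alpha^2\sigma\operatorname{avg}\varphi(\xi_i)}{2(n+\alpha\sigma)}\ge\frac{\kappa^2\alpha\mu^2}{8(n+\alpha\sigma)}.$$

Treating $n\le\alpha\sigma$ and $n>\alpha\sigma$ separately, we also get

$$|v|-\langle f,v\rangle\le\min\Big\{2\alpha|\bar\xi|,\ \frac{\alpha^2|\bar\xi|^2}{2n}\Big\}\le\frac{\kappa^2\alpha\mu^2}{16(n+\alpha\sigma)}.$$

If $|v|<2a$, then $n+\alpha\sigma\le2a+2\alpha\sigma\le2\mu$. So $r'-|v|\ge\kappa^2\alpha\mu/32=4\alpha a\ge\alpha|v|/\beta$. Thus $Y=0$ on the whole event. ∎

**Lemma 9 (short rounds).** *For small $c$,* $H\sum_{t<T}\mathbb E[G_t\mathbf 1_{\rm short}]\le a\Gamma/32+C\mathcal E$.

*Proof.* Fix a smooth concave function $\chi$ with $\chi(n)=n$ on $[0,1/2]$ and $\chi=1$ on $[2,\infty)$. Then $0\le\chi'\le\chi/n\le1$. The map $\pi(z)=\chi(|z|)z/|z|$ is 1-Lipschitz, and its second derivative is bounded independently of $d$. For $\delta\in(0,1)$ define

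$$U(u)=(\delta,\ u+|u|e)\in\mathbb R^{1+d},\qquad W(z)=|U(\pi(z))|.$$

If $n=|z|$ and $s=\langle z,e\rangle/n$, then $W^2=\delta^2+2\chi(n)^2(1+s)$. The score $W$ is at most 3 and is 2-Lipschitz. Along each ray it is nondecreasing, and constant for $n\ge2$.

*Step 1: reaggregation.* These properties give $W(m'/a)\ge W(v/(\beta a))-2Y/a$. Setting the $\epsilon_i$ to zero changes $v$ and $r'$ by at most $\alpha\operatorname{avg}|\epsilon_i|$. Put

$$z=\frac ma,\qquad\gamma=\frac{\alpha G}{\beta a},\qquad y=z+\gamma e,\qquad\zeta=\frac{\alpha\bar\xi}{\beta a},\qquad\omega=\frac{\alpha\sigma\sqrt\nu}{\beta a}.$$

Then $\alpha\nu\le\omega^2\le C\alpha\nu$. Lemma 4 gives $\mathbb E_t|\zeta|^2\le\omega^2$ and $\mathbb E_t|\Pi_e\zeta|\ge\kappa\omega/6$. Lemma 8 gives

$$\mathbb E_tW(m'/a)\ge\mathbb E_tW(y+\zeta)-C\omega^2-C\alpha b/a.$$

*Step 2: noise.* Let $u=\pi(y)$, $h=D\pi(y)\zeta$, $X=U(u)$ and $V=U(u+h)-X$. Then $W(y+\zeta)\ge|X+V|-C|\zeta|^2$. Since $\mathbb E_th=0$,

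$$\mathbb E_t\langle X,V\rangle=(\langle u,e\rangle+|u|)\,(\mathbb E_t|u+h|-|u|)\ge0.$$

The first coordinate of $V$ is zero, so its component orthogonal to $X$ has length at least $\delta|V|/|X|$. Applying (5) with $f=X/|X|$ gives

$$\mathbb E_tW(m'/a)\ge W(y)+J-C_0\omega^2-C\alpha b/a,\qquad J=\frac{\delta^2}{2W(y)^2}\,\mathbb E_t\frac{|V|^2}{W(y)+|V|}.\tag{8}$$

Here $C_0\ge1$ does not depend on $\delta$. We may therefore choose

$$\Lambda=32MC_0,\qquad\delta=\frac{\kappa^2}{72\cdot144\,M^2\Lambda},$$

and take $c$ small enough that $\omega\le\delta$. We claim that

$$W(y)\le3\delta\ \text{ and }\ |y|\le M\quad\Longrightarrow\quad J\ge\Lambda\omega^2.\tag{9}$$

Indeed, with $n=|y|$,

$$h=\frac\chi n\zeta-\Big(\frac\chi n-\chi'\Big)\frac{\langle y,\zeta\rangle y}{n^2},\qquad\frac\chi n\ge\frac1M.$$

The second term vanishes for $n\le1/2$. Otherwise its projection onto $e^\perp$ has length at most $|\Pi_eu||\zeta|/n\le6\delta|\zeta|$. Thus

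$$\mathbb E_t|V|\ge\mathbb E_t|\Pi_eh|\ge\frac{\kappa\omega}{6M}-6\delta\omega\ge q:=\frac{\kappa\omega}{12M}.$$

The function $q\mapsto q^2/(3\delta+q)$ is convex and increasing, and $q\le\delta$. Jensen's inequality gives $J\ge q^2/(72\delta)=\Lambda\omega^2$.

*Step 3: the gradient.* Direct differentiation gives

$$\partial_eW^2=2\chi(1+s)\Big[\chi'(1+s)+\Big(\frac\chi n-\chi'\Big)(1-s)\Big]\ge0.$$

So $W(y)\ge W(z)$ always. The derivative is positive on

$$\mathcal K=\{W\ge2\delta,\ n\le M+1,\ ns\le1/2\}.$$

This holds because $\chi(1+s)>0$ on $\mathcal K$, and $\chi'=0$ forces $n>1/2$ and hence $s<1$. By compactness in $(n,s)$, we have $\partial_eW\ge c_1(\kappa)>0$ on $\mathcal K$.

Decrease $c$ so that $\Lambda\omega^2\le\min\{\delta,c_1/4\}$. Choose $C_1=C_1(\kappa)$ so that $G\ge C_1\nu\mu$ implies $\gamma\ge\Lambda\omega^2/c_1$. Consider a short round with $G\ge C_1\nu\mu$, so that $|z|\le M$ and $\langle z,e\rangle\le1/4$. At least one of three cases occurs.

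- If $W(z)\ge2\delta$, the segment $z+[0,\Lambda\omega^2/c_1]e$ lies in $\mathcal K$. Hence $W(y)-W(z)\ge\Lambda\omega^2$.
- If $W(z)<2\delta$ and $W(y)>3\delta$, then $W(y)-W(z)\ge\delta\ge\Lambda\omega^2$.
- If $W(y)\le3\delta$, then (9) applies. Indeed, $\langle y,e\rangle\le0$ implies $|y|\le|z|\le M$, while $\langle y,e\rangle>0$ implies $\chi(|y|)\le2\delta$ and so $|y|\le1/2$.

Let $I$ indicate a short round with $G\ge C_1\nu\mu$. By (8), in every round,

$$\mathbb E_tW(m'/a)-W(m/a)\ge(\Lambda I-C_0)\omega^2-C\alpha b/a.\tag{10}$$

*Step 4: summation.* Let $\Psi(m,g)=G(3-W(m/a))\in[0,3G]$. Writing $\pi$ for $\pi(m/a)$, we have $GW=|(\delta G,\ G\pi+|\pi|g)|$, so $\Psi$ is 6-Lipschitz in $g$. Multiply (10) by $G$, telescope $\Psi(m_t,g_t)$, and multiply by $H/(\Lambda\omega^2)$. This gives

$$H\sum_{t<T}\mathbb E[G_tI_t]\le\frac{a\Gamma}{32}+C\left(\frac{\mu G_0}{\alpha\nu}+\frac1\nu\sum_{t<T}\mathbb E[G_tb_t]+\nu\sum_{t=1}^T\mu\,\mathbb Er_t\right).$$

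By $G_0^2\le2L\Delta$ and (2), the first term in parentheses is at most $\sigma\sqrt{2\Delta/\eta}\le\Delta/\eta+\sigma^2$, and $\sigma^2\le\nu T\mu^2$. The other two are at most $C\mathcal E$ by Lemma 6 and $\mu r\le\mu^2+r^2$. Rounds with $G<C_1\nu\mu$ add at most $HC_1\nu\mu T\le C\mathcal E$. ∎

**Proof of Theorem 1.** If $\langle m,e\rangle\le a/4$, the round is short or long. Hence in every round,

$$\frac a4\le\langle m,e\rangle+2r\mathbf 1_{\rm long}+2H\mathbf 1_{\rm short}.$$

Multiply by $G$, sum, and apply Lemmas 6, 7 and 9. We obtain

$$\frac{a\Gamma}8\le C\Big(\frac\Delta\eta+\nu Q+c\mu\Gamma\Big).$$

Since $a=\kappa^2\mu/128$, the last term is absorbed for small $c$. Thus $\mu\Gamma\le C(\Delta/\eta+\nu T\mu^2)$, which is (3). The tuned parameters satisfy (2) and $\alpha\le1/2$ in the stated range of $T$, and substitution gives (4). ∎

## Appendix B. Proofs for the Hard Instances

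### B.1 Proof of Theorem 2

Translate so that $\bar\theta=0$, and let $e=x_0/|x_0|$. By induction, $x_t,m_t,v_t$ lie on $\mathbb Re$, so we treat them as scalars. Then

$$v_t=\beta m_t+\alpha x_t,\qquad|m_{t+1}|=h(v_t),\qquad h(v)=\frac1N\sum_j|ve-\alpha\theta_j|.$$

The function $h$ is 1-Lipschitz, with $h(0)=\alpha\sigma_1$ and $|v|\le h(v)\le|v|+\alpha\sigma_1$. Also $h_*=\min h>0$, because the $\theta_j$ are not all equal.

*Boundedness.* Let $B_t=\max\{|x_t|,\,2|m_t-x_t|,\,4\sigma_1\}$. Then $|m_{t+1}-x_t|\le(\frac12-\frac\alpha4)B_t$ and $|m_{t+1}|\le\frac32B_t$. Once $\eta_t\le\alpha/6$, these bounds give $|x_{t+1}|\le B_t$ and $|m_{t+1}-x_{t+1}|\le B_t/2$. So $B_t$ is bounded and $x_{t+1}-x_t\to0$.

*Phases.* A phase is a maximal run of rounds in which $m_{t+1}$ has constant sign. Every phase is finite, since $|m_{t+1}|\ge h_*$ and $\sum\eta_t=\infty$. In a negative phase, $x_t$ increases and $q_t=-v_t$ satisfies

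$$q_{t+1}=\beta h(-q_t)-\alpha x_{t+1}.$$

At its last round, $q_t\ge0>q_{t+1}$, so $x_{t+1}>\beta h_*/\alpha$. Likewise, a positive phase ends below $-\beta h_*/\alpha$. Hence the lengths of the phases tend to infinity.

*Turning points.* Let $q^*(x)$ be the fixed point of the contraction $q\mapsto\beta h(-q)-\alpha x$. The map $q^*$ is 1-Lipschitz, has a Lipschitz inverse, and vanishes at $\beta\sigma_1$. During a negative phase,

$$|q_{t+1}-q^*(x_{t+1})|\le\beta|q_t-q^*(x_t)|+|x_{t+1}-x_t|.$$

Along the last rounds of these phases, both $q_t$ and $q_{t+1}$ therefore equal $q^*(x_{t+1})+o(1)$. Since $q_t\ge0>q_{t+1}$, the turning points tend to $\beta\sigma_1$. In the same way, those of the positive phases tend to $-\beta\sigma_1$. The motion between turning points is monotone with vanishing steps, so the limit set is the whole segment. ∎

### B.2 Proof of Theorem 3

All client gradients are bounded, and so is $m_t$. Suppose $x_t^{(1)}\ge2$ and $K\eta_l,\rho$ are small. Then every query lies where the losses are linear, and

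$$u_i=\beta m_t+\alpha(\lambda e_1+\theta_i).$$

Consider the Markov chain that uses this formula in every round. It does not depend on $\eta$. It suffices to prove that it satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}m_t^{(1)}<0\quad\text{almost surely.}\tag{11}$$

Indeed, the partial sums are then bounded above almost surely. For small $\eta$, they stay below $1/\eta$ with probability at least $1/2$. On that event the algorithm follows the chain forever and $x_t^{(1)}\to\infty$.

**Part (a).** Identify $\mathbb R^2$ with $\mathbb C$. For a rational $p\in(0,1)$, give a fraction $1-p$ of the clients the value $\theta=-1$. Give a fraction $p/2$ each of the values $(1-p\pm\mathrm i\sqrt{1-p})/p$. Then $\mathbb E\theta=\mathbb E\theta^2=0$. Assumption 3 holds because the three points are not collinear.

Let $\ell(\phi)>0$ be the fixed point of the contraction $r\mapsto\mathbb E|\beta re^{\mathrm i\phi}+\alpha\theta|$. It is Lipschitz in $\phi$. As $p\to0$, it converges uniformly to the fixed point of

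$$r\mapsto|\beta re^{\mathrm i\phi}-\alpha|+\sqrt2\,\alpha,$$

which is a strictly decreasing function of $\cos\phi$. We can therefore fix $p=p(\alpha)$ so that

$$m_*:=\frac{\int_0^{2\pi}\ell^3\cos\phi\,d\phi}{\int_0^{2\pi}\ell^2\,d\phi}<0.$$

The function $\ell^2(\ell\cos\phi-m_*)$ is Lipschitz and has mean zero, so it equals $\psi''$ for a periodic $\psi$. From now on $\lambda\le1/S$, and implied constants depend only on $\alpha$.

Write $m_t=r_te^{\mathrm i\phi_t}$. Call a round *good* if the three sample frequencies are within $S^{-2/5}$ of their means. By Hoeffding's inequality this fails with probability at most $6e^{-2S^{1/5}}$.

For large $S$, a good round contains a fixed fraction of each client type, so $r_{t+1}$ is bounded away from zero. In a good round that follows another good round, $\phi_{t+1}-\phi_t=O(S^{-2/5})$ and

$$|r_{t+1}-\ell(\phi_{t+1})|\le\beta|r_t-\ell(\phi_t)|+O(S^{-2/5}).$$

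Call $t$ *settled* if the preceding $1+\lceil\alpha^{-1}\log S\rceil$ rounds are good. At such times $r_t=\ell(\phi_t)+O(S^{-2/5})$. The long-run fraction of unsettled times is $o(1/S)$ almost surely.

At a settled time put $w=\alpha(\lambda+\operatorname{avg}\theta_i)/(\beta m_t)$. The angle changes by

$$\arg(1+w)=\operatorname{Im}(w-w^2/2)+O(|w|^3).$$

This also holds for large $|w|$, since the change lies in $[-\pi,\pi]$. Moreover,

$$\mathbb E_tw=O(\lambda),\quad\mathbb E_tw^2=O(\lambda^2),\quad\mathbb E_t|w|^3=O(S^{-3/2}),\quad\mathbb E_t(\operatorname{Im}w)^2=\frac{\alpha^2\sigma^2}{2\beta^2r_t^2S}+O(\lambda^2).$$

Taylor's formula gives

$$\mathbb E_t\psi(\phi_{t+1})-\psi(\phi_t)=\frac{\alpha^2\sigma^2}{4\beta^2S}\Big(\operatorname{Re}m_t-m_*+O(S\lambda+S^{-2/5})\Big).$$

Since $\psi$ is bounded, the martingale strong law shows that the time average of the left side tends to zero. Unsettled times contribute $o(1/S)$ to it. Hence the limit superior in (11) is at most $m_*+O(S\lambda)+o(1)$ as $S\to\infty$. This is negative for $\lambda=c_\alpha\sigma/S$ with $c_\alpha$ small and $S$ large.

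**Part (b).** Choose a rational $p\in[0.2625\alpha,\,0.275\alpha]$. Let the client gradient $\lambda+\theta_j$ equal $4/\alpha-1$ for a fraction $p$ of the clients and $-1$ for the rest. Then $\lambda=4p/\alpha-1\ge0.05$ and $\sigma^2\le4.4/\alpha$, so $\lambda\ge\sqrt\alpha\,\sigma/42$.

Let $\hat p$ be the sampled fraction of the first type, and put $y=\beta m-\alpha$. Then

$$v=y+4\hat p,\qquad|m'|=(1-\hat p)|y|+\hat p|y+4|,\qquad|m|\le4/\alpha.$$

We compare the chances of leaving and entering $\mathcal I=(-\infty,-1]$.

*Leaving.* If $m\in\mathcal I$ and $\hat p<1/4$, then $y\le-1$ and $v<0$. Also $|m'|\ge1$, because either $|y|$ and $|y+4|$ are both at least 1, or $|y|>3$. So leaving requires $\hat p\ge1/4$. By Chernoff's bound this has probability at most $(4ep)^{S/4}\le e^{-0.3S}$.

*Entering.* Call a round *typical* if $p/2\le\hat p\le0.3\alpha$. This has probability tending to 1 as $S\to\infty$. From any state, the following three stages lead into $\mathcal I$.

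1. In a typical round, $y\ge0$ gives $m'\le\beta m+0.2\alpha$. If $y<0$ and $m'>0$, then $|y|\le4\hat p$, so $m'\le8\hat p\le0.24$. Thus some number $n_1(\alpha)$ of typical rounds gives $m\le1/4$.
2. A round with $\hat p=0$ multiplies $m+1$ by $\beta$. So $n_2=\lceil1/(2\alpha)\rceil\le0.6/\alpha$ such rounds give $m\le1.25e^{-1/2}-1<-0.24$. Their probability is $(1-p)^{Sn_2}\ge e^{-0.2S}$.
3. In a typical round with $-1<m\le-0.24$, we have $v<0$ and $|m'|=|y|+\hat p(4-2|y|)\ge|m|+p$. Thus $n_3=\lceil1/p\rceil$ typical rounds end in $\mathcal I$.

Split time into blocks of length $n=n_1+n_2+n_3$, which does not depend on $S$. For large $S$, a block that starts outside $\mathcal I$ ends inside it with conditional probability at least $\frac12e^{-0.2S}$. The number of such entries is at most one more than the number of rounds with $\hat p\ge1/4$.

By the martingale strong law, the upper long-run fraction of blocks starting outside $\mathcal I$ is at most $2ne^{-0.1S}$. Adding the blocks that contain an exit, the fraction of rounds outside $\mathcal I$ is at most $3ne^{-0.1S}$. Since $m\le-1$ in $\mathcal I$ and $m\le4/\alpha$ always, (11) holds for all large $S$. ∎
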